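# A Short Proof of Strong Convergence to Zeros of Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domínguez Benavides, López Acedo and Xu proved that the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n$ converges strongly to a zero of an m-accretive operator, provided that a zero exists, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $r_n\to\infty$, and the space is uniformly smooth with a weakly continuous duality map. We give a short self-contained proof, which needs only reflexivity in place of uniform smoothness. It uses no sunny nonexpansive retraction, no convergence theorem for resolvents and no subdifferential inequality. Reich's theorem on the convergence of resolvents in these spaces follows as a special case.

*Mathematics Subject Classification.* 47J25, 47H06, 65J15.
*Keywords and phrases.* Halpern iteration, m-accretive operator, weakly continuous duality map.

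## 1. Introduction

Throughout, $X$ denotes a real Banach space, $\rightharpoonup$ denotes weak convergence, and a *weak cluster point* of a sequence is the weak limit of a subsequence. A *gauge* is a continuous strictly increasing map $\varphi$ of $[0,\infty)$ onto itself. Its *duality map* is
$$J_\varphi(x)=\{x^*\in X^*:\ \langle x,x^*\rangle=\|x\|\varphi(\|x\|),\ \|x^*\|=\varphi(\|x\|)\}.$$
The space $X$ has a *weakly continuous duality map* if some $J_\varphi$ is single-valued and carries $z_k\rightharpoonup z$ to weak* convergence $J_\varphi(z_k)\to J_\varphi(z)$. All spaces below have this property. We fix such a gauge and write
$$j=J_\varphi,\qquad \psi(x)=\langle x,j(x)\rangle=\|x\|\varphi(\|x\|).$$
The map $j$ is odd and bounded on bounded sets. The function $\psi$ is positive away from $0$. Being a continuous increasing function of the norm, it is weakly lower semicontinuous.

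A multivalued operator $A$ in such a space is *accretive* if
$$\langle a-b,\,j(x-y)\rangle\ge0\qquad(a\in Ax,\ b\in Ay).\tag{1.1}$$
This agrees with the usual definition, since changing the gauge only multiplies $j(x)$ by a positive number. The operator is *m-accretive* if, in addition, $I+rA$ is onto for every $r>0$. The *resolvent* $J_rx$ of $x\in X$ is then the unique $y$ with $(x-y)/r\in Ay$. **From now on $A$ is m-accretive and $F=A^{-1}(0)$ is nonempty.**

For $q\in F$, (1.1) gives $\langle x-J_rx,\,j(J_rx-q)\rangle\ge0$, that is,
$$\psi(J_rx-q)\le\langle x-q,\,j(J_rx-q)\rangle\qquad(x\in X,\ q\in F,\ r>0).\tag{1.2}$$
The right side is at most $\|x-q\|\varphi(\|J_rx-q\|)$, so
$$\|J_rx-q\|\le\|x-q\|.\tag{1.3}$$

This note gives a simpler proof of the main theorem of Domínguez Benavides, López Acedo and Xu [5, Theorem 2.1], the strong convergence of their scheme (I). Their proof obtains the limit point from a theorem of Reich [14], which is itself a strong convergence theorem. We show that no such preliminary theorem is needed. Any *weak* cluster point of $J_1u,J_2u,\dots$, where $u$ is the anchor of the scheme, will serve, because (1.2) survives weak limits. The same inequality then gives the convergence of the iteration.

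Section 2 contains the whole proof. Section 3 is a brief supplement on the weak convergence theorem [5, Theorem 3.1]. The other results of [5] are not treated here.

## 2. The Iterative Scheme (I)

For $u,x_0\in X$, $(\alpha_n)\subset[0,1]$ and $(r_n)\subset(0,\infty)$, the scheme is
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge0.\tag{I}$$

**Remark 2.1.** The scheme combines the methods of Halpern [8] and Rockafellar [15]. It was studied in Hilbert spaces by Kamimura and Takahashi [9] and by Xu [16]. Banach space versions, under various hypotheses, appear in [1, 5, 10, 17], and Chancelier [3] gives a unified treatment of several related results.

The Banach space proofs known to us all have two stages. First, an implicitly defined curve, such as $t\mapsto J_tu$, is shown or quoted to converge strongly. Then the iterates are shown to converge to the same point. The first stage is due to Reich [14] in uniformly smooth spaces, and is easier when the duality map is weakly continuous; see Reich [13] and Xu [17, Theorem 3.1]. The shortest earlier route we know is the argument of [5] combined with this easier first stage.

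**Remark 2.2.** Several devices below are classical. Lemma 2.1 is a special case of [5, Lemma 2.2], and we prove it by Minty's monotonicity argument [11] with a single test point. The use of weak cluster points of an implicit curve goes back to Browder [2] and Reich [13]. The points $J_{r_n}x_n$, which we estimate in place of $x_n$, are the iterates of Xu's regularization method [18]. The closing product estimate is the one behind [5, Lemma 2.1]. Our contribution is the shortened proof, whose savings are listed in Remark 2.4.

**Lemma 2.1.** *Let $X$ have a weakly continuous duality map. If $(e_k)$ is bounded, $t_k\to\infty$ and $J_{t_k}e_k\rightharpoonup w$, then $w\in F$.*

*Proof.* Put $w_k=J_{t_k}e_k$ and $z=J_1w$. Then $v_k:=(e_k-w_k)/t_k\in Aw_k$, $\|v_k\|\to0$, and $w-z\in Az$. By (1.1) and the weak continuity of $j$,
$$0\le\langle w-z-v_k,\,j(z-w_k)\rangle\longrightarrow\langle w-z,\,j(z-w)\rangle=-\psi(z-w).$$
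Hence $z=w$, and $w-z\in Az$ reads $0\in Aw$. ∎

**Lemma 2.2.** *Let $X$ be reflexive with a weakly continuous duality map. For each $u\in X$ there is $p\in F$ such that*
$$\langle u-p,\,j(w-p)\rangle\le0\qquad(w\in F).\tag{2.1}$$

*Proof.* By (1.3) the sequence $(J_nu)_{n\ge1}$ is bounded, so a subsequence $(z_k)$ converges weakly to some $p$. By Lemma 2.1, $p\in F$. For $w\in F$, lower semicontinuity and (1.2) give
$$\langle p-w,\,j(p-w)\rangle\le\liminf_k\psi(z_k-w)\le\lim_k\langle u-w,\,j(z_k-w)\rangle=\langle u-w,\,j(p-w)\rangle.$$
Thus $\langle u-p,\,j(p-w)\rangle\ge0$, which is (2.1) because $j$ is odd. ∎

**Theorem 2.1.** *Let $X$ be a reflexive Banach space with a weakly continuous duality map, and let $A$ be m-accretive with $F\ne\emptyset$. Let $(x_n)$ be given by (I), where*

*(i) $\sum_n\alpha_n=\infty$;*

*(ii) $r_n\to\infty$.*

*Then $(J_{r_n}x_n)$ converges strongly to the point $p\in F$ of Lemma 2.2. If also $\alpha_n\to0$, then $(x_n)$ converges strongly to $p$.*

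*Proof.* Put
$$y_n=J_{r_n}x_n,\qquad d_n=\|y_n-p\|,\qquad\beta_n=\langle u-p,\,j(y_n-p)\rangle.$$
By (1.3) and convexity, a closed ball about $p$ that contains $u$ and $x_0$ contains every $x_n$ and $y_n$. So each subsequence of $(y_n)$ has a further subsequence converging weakly to some $w$, and $w\in F$ by Lemma 2.1. Along it, $\beta_n\to\langle u-p,\,j(w-p)\rangle\le0$ by (2.1). Hence $\limsup_n\beta_n\le0$.

Since $x_{n+1}-p=\alpha_n(u-p)+(1-\alpha_n)(y_n-p)$, inequality (1.2) yields
$$d_{n+1}\varphi(d_{n+1})\le\langle x_{n+1}-p,\,j(y_{n+1}-p)\rangle\le\alpha_n\beta_{n+1}+(1-\alpha_n)\,d_n\,\varphi(d_{n+1}).\tag{2.2}$$

Given $\varepsilon>0$, choose $N$ with $\beta_{n+1}\le\varepsilon\varphi(\varepsilon)$ for all $n\ge N$. If $n\ge N$ and $d_{n+1}>\varepsilon$, dividing (2.2) by $\varphi(d_{n+1})>\varphi(\varepsilon)$ gives $d_{n+1}\le\alpha_n\varepsilon+(1-\alpha_n)d_n$. Writing $s^+=\max\{s,0\}$, we obtain
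$$(d_{n+1}-\varepsilon)^+\le(1-\alpha_n)(d_n-\varepsilon)^+\qquad(n\ge N),$$
the case $d_{n+1}\le\varepsilon$ being trivial. By (i), $\prod_{n\ge N}(1-\alpha_n)=0$, so $\limsup_nd_n\le\varepsilon$. Therefore $d_n\to0$.

The last assertion follows from $\|x_{n+1}-p\|\le\alpha_n\|u-p\|+d_n$. ∎

**Remark 2.3.** Uniformly smooth spaces are reflexive (see [4]), so Theorem 2.1 contains [5, Theorem 2.1] in full. The limit is the one found there, since (2.1) is the inequality that characterizes the sunny nonexpansive retraction onto $F$ (see [6]).

If $\alpha_n\equiv1$, then $x_n=u$ for $n\ge1$, and the theorem gives $J_{r_n}u\to p$ for every sequence $r_n\to\infty$. Thus the strong convergence of $J_tu$ as $t\to\infty$ in reflexive spaces with a weakly continuous duality map, which includes Reich's theorem [13], is a consequence of the proof.

**Remark 2.4.** Three parts of the route described in Remark 2.1 have been removed.

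(a) The first stage is replaced by the single displayed estimate in the proof of Lemma 2.2. We do not upgrade a weak cluster point of the curve to a strong one, prove its uniqueness, or construct a retraction.

(b) The recursion (2.2) is accretivity itself. The primitive $\Phi(t)=\int_0^t\varphi$, the identity $J_\varphi=\partial\Phi(\|\cdot\|)$ and the subdifferential inequality are not needed.

(c) Cluster points are not transferred from $J_{r_n}x_n$ to $x_{n+1}$, because Lemma 2.1 and (2.2) concern the same sequence. This is why $\alpha_n\to0$ enters only in the last line.

## 3. The Iterative Scheme (II)

The second scheme of [5], with $x_0\in X$, $(\alpha_n)\subset[0,1]$ and $(r_n)\subset(0,\infty)$, is
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge0.\tag{II}$$

**Remark 3.1.** In [5, Theorem 3.1] the result below is proved for spaces that are, in addition, uniformly convex with a Fréchet differentiable norm. It follows from Lemma 2.1 and the classical uniqueness argument of Opial [12] and of Gossez and Lami Dozo [7]. We use the standard fact that a single-valued $j$ is the Gâteaux derivative of $\Phi(\|\cdot\|)$, where $\Phi(t)=\int_0^t\varphi$ (see [4]).

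**Theorem 3.1.** *Let $X$ be a reflexive Banach space with a weakly continuous duality map, and let $A$ be m-accretive with $F\neq\emptyset$. If $\alpha_n\to0$ and $r_n\to\infty$, then the sequence given by (II) converges weakly to a point of $F$.*

*Proof.* For $q\in F$, (1.3) shows that $\|x_n-q\|$ is nonincreasing; call its limit $\ell(q)$. Hence $(x_n)$ and $(J_{r_n}x_n)$ are bounded, and $\|x_{n+1}-J_{r_n}x_n\|\to0$. By Lemma 2.1, all weak cluster points of $(x_n)$ lie in $F$.

Let $w,w'$ be two of them, with $x_{n_k}\rightharpoonup w$, and put $h=w-w'$. By bounded convergence,
$$\Phi(\ell(w'))-\Phi(\ell(w))=\lim_k\int_0^1\langle h,\,j(x_{n_k}-w+sh)\rangle\,ds=\int_0^1\langle h,\,j(sh)\rangle\,ds=\Phi(\|h\|).$$
Exchanging $w$ and $w'$ changes the sign of the left side and preserves the right side, so $h=0$. A bounded sequence in a reflexive space with only one weak cluster point converges weakly to it. ∎

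## References

[1] K. Aoyama and M. Toyoda, Approximation of zeros of accretive operators in a Banach space, *Israel J. Math.* 220 (2017), 803–816.

[2] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* 24 (1967), 82–90.

[3] J.-P. Chancelier, Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces, arXiv:0712.1172.

[4] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[5] T. Domínguez Benavides, G. López Acedo and H.K. Xu, Iterative solutions for zeros of accretive operators, *Math. Nachr.* 248–249 (2003), 62–71.

[6] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[7] J.-P. Gossez and E. Lami Dozo, Some geometric properties related to the fixed point theory for nonexpansive mappings, *Pacific J. Math.* 40 (1972), 565–573.

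[8] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[9] S. Kamimura and W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, *J. Approx. Theory* 106 (2000), 226–240.

[10] S. Kamimura and W. Takahashi, Weak and strong convergence of solutions to accretive operator inclusions and applications, *Set-Valued Anal.* 8 (2000), 361–374.

[11] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[12] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

[13] S. Reich, Approximating zeros of accretive operators, *Proc. Amer. Math. Soc.* 51 (1975), 381–384.

[14] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.* 75 (1980), 287–292.

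[15] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.

[16] H.K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002), 240–256.

[17] H.K. Xu, Strong convergence of an iterative method for nonexpansive and accretive operators, *J. Math. Anal. Appl.* 314 (2006), 631–643.

[18] H.K. Xu, A regularization method for the proximal point algorithm, *J. Global Optim.* 36 (2006), 115–125.
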